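# A Halving Law and a Cutoff for the Pathwise Iteration for Backward SDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many steps the upper bound iteration of Bender, Gärtner and Schweizer needs for a backward SDE on $[0,T]$ discretized with $J$ time steps, when conditional expectations are exact. The driver is convex, nonlinear in $z$, and at bounded distance from a fixed sublinear function. Under a uniqueness condition on maximizers, and for a regular input approximation, the error after $k$ steps is
$$(c_*+o(1))\,2^{-k}e^{\gamma\sqrt{TJ}}+o(1),\qquad J\to\infty,$$
uniformly in $k$. Here $\gamma$ is the Gaussian width of the set of $z$-slopes of the driver. The constant $c_*$ is explicit, and it is positive exactly when the input undershoots the terminal condition with positive probability. In that case, reaching a fixed accuracy takes $\gamma\sqrt{TJ}/\log 2+O(1)$ steps. For initial supersolutions with bounded error, the worst-case threshold is $\gamma\sqrt{TJ}$.

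*Keywords:* Backward stochastic differential equations, information relaxation, iterated improvement, cutoff

*AMS subject classifications:* 65C30, 60H10, 49L20, 93E20

## 1 Introduction

Upper bounds for a discretized backward stochastic differential equation (BSDE) with convex driver can be computed path by path from an approximate solution [4]. Bender, Gärtner and Schweizer [2] proposed to feed the resulting supersolution back into this construction. They proved that the bounds decrease and reach the solution after at most $J$ steps, where $J$ is the number of time steps. Each step costs one more layer of nested simulation, and two steps sufficed in their experiments. We ask where between two and $J$ the truth lies on a fine time grid.

Our main result, Theorem 4.1, answers this question up to rounding. Suppose that the driver is convex and within bounded distance of the support function of a fixed compact convex set. Let $\gamma>0$ be the Gaussian width of the projection of this set to the $z$-coordinates. We impose a uniqueness condition on maximizers, which holds in the funding example of [2] and for drivers that do not depend on $y$. The input may be, for example, a constant or a sampled Itô process with bounded coefficients. If it undershoots the terminal condition with positive probability, the first upper bound has size $e^{\gamma\sqrt{TJ}}$. Each further step then asymptotically halves the error, down to any fixed accuracy. Thus the iteration needs far fewer than $J$ steps, but no fixed number suffices as the grid is refined. The leading term of the count depends only on $\gamma$, $T$ and $J$.

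The mechanism is as follows. A controller who sees the Brownian path can make the weights in the pathwise problem large, which inflates the first bound. The same controller can make them small, which limits how far one improvement travels backward in time. Both effects occur at the same rate, and this produces the factor $1/2$.

As a second contribution, we treat other starting points and other dynamic programs. For sub-probability weights and bounded initial error, Theorem 3.2 bounds the error by a binomial tail, and this bound is attained. For BSDEs started from a supersolution with bounded error, Theorem 5.1 locates the worst-case threshold at $\gamma\sqrt{TJ}$, within a window of order $J^{1/4}$.

Martingale duality for optimal stopping is due to [12, 16]. Extensions to control problems and convex dynamic programs are given in [3, 4, 5, 17]. The error estimates in [4, Section 3.3] concern drivers without $z$-dependence. The iteration of dual bounds originates in [6]. For general stochastic dynamic programs, [7] proves monotone convergence and termination within a number of steps equal to the horizon plus one. Rates are known for related dual schemes in optimal stopping [1, 8], and for Picard and policy iteration in continuous time [13, 14]. We know of no earlier rate for the iteration of [2] under mesh refinement.

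That pathwise control degenerates when the control multiplies the noise is known from [10]. Splitting off the smallest weight, as we do below, is Doeblin's minorization idea; see [15]. The term cutoff is borrowed from Markov chain theory [9].

Section 2 fixes the setting, and Section 3 describes how errors propagate through one step. Section 4 proves the halving law. Section 5 treats initial supersolutions, and Section 6 returns to the funding example.

## 2 Setup

Consider the dynamic program
$$Y_j=F_j(E_j[\beta_{j+1}Y_{j+1}]),\quad j=J-1,\dots,0,\qquad Y_J=\xi, \tag{2.1}$$
where $E_j$ and $P_j$ denote conditioning on $\mathcal F_j$. The process $\beta$ is adapted with values in $\mathbb R^{d+1}$. The map $F_j$ is convex, and $F_j(z)$ is $\mathcal F_j$-measurable. All data and input processes have moments of all orders. We assume that there are a compact convex set $R$ and a constant $K_0$ such that
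$$|F_j(z)-S(z)|\le K_0,\quad S(z):=\max_{r\in R}r^\top z,\qquad w_{j+1}(r):=r^\top\beta_{j+1}\ge0\quad(r\in R).$$
Difference quotients of convex functions increase, so
$$F_j(z+x)-F_j(z)\le S(x). \tag{2.2}$$
Let $\overline w_{j+1}$ and $\underline w_{j+1}$ be the largest and the smallest of the weights $w_{j+1}(r)$. Then $S(\beta_{j+1}y)=\overline w_{j+1}y^+-\underline w_{j+1}y^-$ for real $y$. We often omit the index $j+1$ on $\beta$ and on the weights.

An adapted process $V$ is a *supersolution* if $V_J\ge\xi$ and its residuals $V_j-F_j(E_j[\beta V_{j+1}])$ are nonnegative. By (2.2) and backward induction, every supersolution dominates $Y$. For any adapted $V$, define
$$\theta_J=\xi,\qquad \theta_j=F_j\big(E_j[\beta V_{j+1}]-\beta(V_{j+1}-\theta_{j+1})\big),\qquad (\mathcal TV)_j=E_j[\theta_j]. \tag{2.3}$$
This is the pathwise recursion of [2, 4], run with the Doob martingale of $\beta V$. By Jensen's inequality, $\mathcal TV$ is a supersolution.

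Given a supersolution $Y^0$, the iteration of [2, Section 4] is $Y^k=\mathcal TY^{k-1}$. We write $\theta^k$ for the pathwise process in the $k$-th step and $\rho^k_j$ for the residuals of $Y^k$. We also set
$$e^k=Y^k-Y\ge0,\qquad D^k=Y^{k-1}-\theta^k .$$
Conditional expectations are exact throughout.

### Discretized BSDEs

Let $W$ be a $d$-dimensional Brownian motion. Put $h=\sqrt{T/J}$ and $t_j=jh^2$, and let $\mathcal F_j$ be generated by $W$ up to time $t_j$. Let $N_{j+1}=(W_{t_{j+1}}-W_{t_j})/h$, and let $\zeta_{j+1}$ be its componentwise truncation at $\pm c_0/h$, for a fixed $c_0>0$. As in [2], take
$$\beta_{j+1}=(1,\zeta_{j+1}/h),\qquad F_j(y,z)=y+h^2G_j(y,z).$$
The terminal condition $\xi$ may depend on the whole path of $W$, but not on $J$.

**(A1)** The drivers $G_j$ are convex and adapted. There are a constant $K$ and a compact convex set $\mathcal U\subset\mathbb R\times\mathbb R^d$, both independent of $J$, such that
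$$|G_j(y,z)-G^\infty(y,z)|\le K,\qquad G^\infty(y,z):=\max_{(a,u)\in\mathcal U}(ay+u^\top z).$$
The projection $U$ of $\mathcal U$ to $\mathbb R^d$ has more than one point, and $c_0\max_{u\in U}|u|_1<1$.

Then $K_0=Kh^2$ and $R=(1,0)+h^2\,\mathcal U$. We index the weights by $v=(a,u)\in\mathcal U$, so that
$$w(v)=1+h\,v^\top(h,\zeta).$$
We take $J$ so large that they are bounded below by a positive constant. With $N$ standard normal, set
$$\gamma=E\Big[\max_{u\in U}u^\top N\Big]>0,\qquad m_j=\gamma h(J-j),\qquad m=m_0=\gamma\sqrt{TJ}.$$
The vector $\zeta$ is symmetric, and $E|\zeta_1-N_1|^2$ decays faster than any power of $h$. Hence
$$E\overline w=1+\gamma h+O(h^2),\qquad E\underline w=1-\gamma h+O(h^2),\qquad Ew(v)=1+O(h^2), \tag{2.4}$$
and $E\max_v|w(v)-1|^2=O(h^2)$.

The symbols $O$ and $o$ denote deterministic bounds, uniform in $j$ and $k$, as $J\to\infty$. A family of random variables is $\mathbf O(1)$ if the supremum of its absolute values over $j$ and $k$ is bounded in every $L^q$, $q<\infty$, uniformly in $J$. It is $\mathbf o(1)$ if this supremum tends to zero in every $L^q$. The letter $C$ denotes constants that depend only on the data of the BSDE.

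Write $[X]_j=E_j[X^2]^{1/2}$. By Doob's inequality, $E_j$ and $[\,\cdot\,]_j$ preserve both classes $\mathbf O(1)$ and $\mathbf o(1)$. Suppose $\pi$ is a function of $N_{j+1}$ with $E\pi=1+x\gamma h+O(h^2)$ and $E(\pi-1)^2=O(h^2)$. Then the Cauchy–Schwarz inequality gives
$$E_j\big[\pi\,[X]_{j+1}\big]\le e^{x\gamma h+Ch^2}[X]_j. \tag{2.5}$$
In particular, $|Y_j|\le\max_vE_j[w(v)|Y_{j+1}|]+Kh^2$ implies $Y=\mathbf O(1)$.

## 3 Propagation of the error

We first work in the general setting (2.1). Choose an $\mathcal F_{j+1}$-measurable minimizer $\underline r$ of $w_{j+1}(r)$, and put $\hat w_{j+1}=w_{j+1}(E_j[\underline r])$. Since $R$ is convex, $\hat w\ge\underline w$. For an adapted array $g=(g^k_j)$ and $k\ge1$, define
$$(\mathcal Pg)^k_j=\max_{r\in R}E_j\big[\underline w\,g^k_{j+1}+(w(r)-\underline w)\,g^{k-1}_{j+1}\big],$$
$$(\mathcal Lg)^k_j=E_j\big[\underline w\,g^k_{j+1}+(\hat w-\underline w)\,g^{k-1}_{j+1}\big].$$
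The operator $\mathcal P$ is monotone and sublinear, $\mathcal L$ is linear, and $\mathcal Lg\le\mathcal Pg$. We write $Y^\bullet$ for the array $(Y^k_j)$.

**Proposition 3.1.** *For $k\ge1$ and $j<J$,*
$$D^k_j\ge\rho^{k-1}_j+\underline w_{j+1}D^k_{j+1}\ge0, \tag{3.1}$$
$$e^k_j\le E_j\Big[S\big(E_j[\beta e^{k-1}_{j+1}]-\beta D^k_{j+1}\big)\Big]\le(\mathcal Pe)^k_j, \tag{3.2}$$
$$Y^k_j\ge(\mathcal LY^\bullet)^k_j-K_0. \tag{3.3}$$

*Proof.* Put $z=E_j[\beta Y^{k-1}_{j+1}]$, so that $\theta^k_j=F_j(z-\beta D^k_{j+1})$. We have $D^k_J\ge0$. If $D^k_{j+1}\ge0$, then (2.2) gives
$$D^k_j=\rho^{k-1}_j+F_j(z)-F_j(z-\beta D^k_{j+1})\ge\rho^{k-1}_j+\underline wD^k_{j+1}.$$
This proves (3.1) by backward induction.

The first inequality in (3.2) is (2.2) applied to $\theta^k_j-Y_j$. The second follows from the subadditivity of $S$, from $S(-\beta D^k_{j+1})=-\underline wD^k_{j+1}$, and from
$$E_j[\underline wD^k_{j+1}]=E_j[\underline w(Y^{k-1}_{j+1}-Y^k_{j+1})]=E_j[\underline w(e^{k-1}_{j+1}-e^k_{j+1})]. \tag{3.4}$$
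Finally, $\theta^k_j\ge\underline r^\top z-\underline wD^k_{j+1}-K_0$. Taking $E_j$ and using (3.4) yields (3.3). ∎

The iteration index therefore behaves like a counter that drops by one whenever the part of the weight above $\underline w$ is used. This gives a first rate.

**Theorem 3.2.** *Suppose $E_j[w_{j+1}(r)]\le1$ and $E_j[\underline w_{j+1}]\ge1-p$ for all $j$ and $r$, where $p\in[0,1]$. If $e^0_j\le B$ for all $j$, with $B$ constant, then*
$$e^k_j\le B\,P\big(\mathrm{Bin}(J-j,p)\ge k\big).$$
*Equality holds if $F_j=S$, $\xi=0$, $Y^0\equiv B$, and both assumptions on the weights hold with equality.*

*Proof.* The right-hand side $b^k_j$ satisfies $b^{k-1}_j\ge b^k_j$ and $b^k_j=(1-p)b^k_{j+1}+pb^{k-1}_{j+1}$. Hence $\mathcal Pb\le b$. Also $e\le b$ when $k=0$ or $j=J$. Now (3.2) and backward induction give the bound.

In the equality case, $Y=0$. If $Y^{k-1}$ is deterministic, then $\theta^k_j=Y^{k-1}_{j+1}-\underline wD^k_{j+1}$. By (3.4) and backward induction, $Y^k$ is deterministic and satisfies the recursion of $b^k$. ∎

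**Example 3.3.** The scheme of [11] for a variance in $[1,1+c]$, with $0<c\le2$, has weights $1+r(N^2-1)/2$, $r\in[0,c]$. Here $p=c/\sqrt{2\pi e}$, so the worst-case number of steps for a fixed accuracy below $B$ is $(p+o(1))J$. For BSDE weights, (2.4) gives $1-E\underline w\sim\gamma h$, which leads to the order $\sqrt J$.

### A stability estimate

From now on we assume (A1). We take $\underline r=(1,0)+h^2\underline v$, with $\underline v$ a fixed Borel function of $N_{j+1}$. For $x>-1$, set
$$H^k_j(x)=(1+x)^{-k}e^{xm_j}.$$

**Lemma 3.4.** *Let $n\le J$ and $x_1,x_2,x_3\in[-\frac12,1]$. Let $X^l$ and $c^l_j$ be nonnegative square integrable random variables, not necessarily adapted. Suppose that an adapted array $g$ satisfies*
$$g^k_j\le(\mathcal Pg)^k_j+\sum_lH^k_j(x_l)\,c^l_j\qquad(k\ge1,\ j<n),$$
$$g^k_j\le\sum_lH^k_j(x_l)\,X^l\qquad(k=0\text{ or }j=n).$$
*Then, for all $k$ and all $j\le n$,*
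$$g^k_j\le C\sum_lH^k_j(x_l)\Big([X^l]_j+\sum_{i=j}^{n-1}[c^l_i]_j\Big).$$

*Proof.* Taking $E_j$, we may replace $X^l$ and $c^l_j$ in the hypotheses by $[X^l]_j$ and $[c^l_j]_j$. The weight $\pi=\underline w+(1+x)(w(v)-\underline w)$ has mean $1+x\gamma h+O(h^2)$. So (2.5) gives
$$\big(\mathcal P(H(x)[X])\big)^k_j\le e^{Ch^2}H^k_j(x)[X]_j .$$
Let $b$ be the claimed bound with $e^{C(T-t_j)}$ in place of $C$. By sublinearity,
$$b^k_j\ge(\mathcal Pb)^k_j+\sum_lH^k_j(x_l)[c^l_j]_j .$$
Monotonicity of $\mathcal P$ and backward induction show that $g\le b$. ∎

## 4 Iteration started from an approximate solution

As in [2, Section 5], we start from $Y^0=\mathcal T\tilde Y$, where $\tilde Y$ is an adapted input approximation. We need two more assumptions.

**(A2)** For almost every $x\in\mathbb R^d$, the map $(a,u)\mapsto u^\top x$ has a unique maximizer $v(x)=(a(x),u(x))$ on $\mathcal U$.

**(A3)** We have $\tilde Y_j=\mathbf O(1)$, $\tilde Y_{j+1}-\tilde Y_j=\mathbf o(1)$ and $E_j[\tilde Y_{j+1}]-\tilde Y_j=h\,\mathbf o(1)$. Moreover, $\tilde Y_J=\tilde\xi+\mathbf o(1)$ for some $\tilde\xi$ independent of $J$.

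Condition (A2) holds whenever $\mathcal U$ is a graph over $U$, because the support function of $U$ is differentiable almost everywhere. Condition (A3) holds for constants. It also holds for a sampled Itô process whose coefficients are bounded in every $L^q$, uniformly in time.

Define $(\bar a,s)=E[v(N)]$; the vector $s$ is the Steiner point of $U$. Set
$$\Gamma=(\xi-\tilde\xi)^+,\qquad\lambda=\bar a-\frac{\gamma^2}2,\qquad c_*=e^{\lambda T}E\big[\Gamma\,e^{s^\top W_T-|s|^2T/2}\big].$$

**Theorem 4.1.** *Under (A1)–(A3), as $J\to\infty$ and uniformly in $k\ge0$,*
$$Y^k_0-Y_0=(c_*+o(1))\,2^{-k}e^{\gamma\sqrt{TJ}}+o(1).$$
*In particular, suppose $P(\xi>\tilde\xi)>0$ and fix $\epsilon>0$. Then the smallest $k$ with $Y^k_0-Y_0\le\epsilon$ is*
$$\Big\lceil\frac{\gamma\sqrt{TJ}+\log(c_*/\epsilon)}{\log2}+o(1)\Big\rceil .$$

The second assertion follows directly from the first. To prove the first, we identify the initial error, show that the pathwise gaps $D^k$ are large, and deduce that (3.3) is asymptotically exact. We use the notation
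$$A^k_j=H^k_j(1)=2^{-k}e^{m_j},\qquad x_*=\sqrt2-1,\qquad\delta=\tfrac12-x_*>0,$$
so that
$$\sqrt{A^k_j}=e^{\delta m_j}H^k_j(x_*). \tag{4.1}$$

### The initial error

Let $(\phi,\psi)$ solve the linear BSDE
$$d\phi_t=-(\lambda\phi_t+s^\top\psi_t)\,dt+\psi_t^\top dW_t,\qquad\phi_T=\Gamma .$$
By Girsanov's theorem, $\phi\ge0$ and $\phi_0=c_*$.

Call $\Gamma'$ *smooth* if it is a function, bounded together with all its derivatives, of finitely many Wiener integrals with smooth deterministic integrands. Such variables are dense in every $L^q$. The solution $(\phi',\psi')$ with terminal value $\Gamma'$ consists of bounded Itô processes with bounded coefficients. Put $Q=\sup_t|\phi_t-\phi'_t|$. The standard estimates for linear BSDEs give, for $q>2$,
$$\|Q\|_{L^q}+\|\psi-\psi'\|_{L^2(dt\otimes P)}\le C_q\|\Gamma-\Gamma'\|_{L^q}. \tag{4.2}$$
We abbreviate $\phi_{t_j}$ by $\phi_j$, and likewise for $\phi'$ and $\psi'$. Landau terms may depend on $\Gamma'$, but the constants $C$ do not.

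**Lemma 4.2.** *For smooth $\Gamma'$,*
$$e^{-\gamma h}E_j[\overline w\,\phi'_{j+1}]=\phi'_j+o(h^2),\qquad\big(\mathcal L(A\phi')\big)^k_j=A^k_j\big(\phi'_j+o(h^2)\big).$$

*Proof.* We have $(\mathcal L(A\phi'))^k_j=A^k_je^{-\gamma h}E_j[(2\hat w-\underline w)\phi'_{j+1}]$. We claim that both $\pi=\overline w$ and $\pi=2\hat w-\underline w$ satisfy
$$E\pi=1+\gamma h+\bar ah^2+o(h^2),\qquad E[\pi N_{j+1}]=hs+o(h). \tag{4.3}$$

Note that $\overline w=1+hG^\infty(h,\zeta)$ and $\underline w=1-hG^\infty(-h,-\zeta)$. By (A2), the Lipschitz function $y\mapsto G^\infty(y,x)$ has derivative $a(x)$ at zero, for almost every $x$. Gaussian integration by parts gives $E[G^\infty(0,N)N]=E[u(N)]=s$. Dominated convergence now proves (4.3) for $\overline w$. It also proves (4.3) for $\underline w$, with $-\gamma$ in place of $\gamma$.

As a function of $x=N_{j+1}$, the minimizer $\underline v$ converges to $v(-x)$ almost everywhere. Hence $E\underline v\to(\bar a,s)$, and $\hat w$ satisfies (4.3) with $0$ in place of $\gamma$. The claim follows.

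By the linear BSDE, $\phi'_{j+1}=\phi'_j+h\,\psi_j'^\top N_{j+1}+I_j$, where
$$[I_j]_j=O(h^2),\qquad E_j[I_j]=-h^2(\lambda\phi'_j+s^\top\psi'_j)+O(h^3).$$
Since $E(\pi-1)^2=O(h^2)$, we obtain
$$E_j[\pi\phi'_{j+1}]=\big(1+\gamma h+(\bar a-\lambda)h^2\big)\phi'_j+o(h^2)=e^{\gamma h}\phi'_j+o(h^2).\qquad∎$$

**Lemma 4.3.** *We have $e^0_j=A^0_j(\phi_j+\mathbf o(1))+\mathbf O(1)$.*

*Proof.* Let $\theta$ be given by (2.3) with $V=\tilde Y$. Put $\nu_j=\theta_j-\tilde Y_j$ and $\tilde z_j=E_j[\beta\tilde Y_{j+1}]$. The last $d$ components of $\tilde z_j$ are $h^{-1}E_j[\zeta(\tilde Y_{j+1}-\tilde Y_j)]$. Thus (A1) and (A3) give
$$|\nu_j-S(\beta\nu_{j+1})|\le|E_j[\tilde Y_{j+1}]-\tilde Y_j|+Ch^2(1+|\tilde z_j|)\le h\varepsilon$$
for a single random variable $\varepsilon=\mathbf o(1)$. Taking positive and negative parts, we see that $V^\pm_j=E_j[\nu^\pm_j]$ satisfy
$$|V^+_j-E_j[\overline wV^+_{j+1}]|\le h[\varepsilon]_j,\qquad V^-_j\le E_j[\underline wV^-_{j+1}]+h[\varepsilon]_j .$$
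We have $\sum_{i\ge0}he^{-\gamma hi}\le C$. So (2.5) with $x=-1$ yields $V^-_j\le C([\nu_J]_j+[\varepsilon]_j)=\mathbf O(1)$.

By Lemma 4.2, $g_j=V^+_j/A^0_j-\phi'_j$ satisfies
$$|g_j|\le e^{-\gamma h}E_j[\overline w|g_{j+1}|]+o(h^2)+he^{-m_j}[\varepsilon]_j,\qquad|g_J|\le Q+\mathbf o(1).$$
Now (2.5) with $x=1$ gives $|g_j|\le C[Q]_j+\mathbf o(1)$. Since $\Gamma'$ is arbitrary, (4.2) shows that $V^+_j/A^0_j-\phi_j=\mathbf o(1)$. It remains to note that $e^0=V^+-V^-+\tilde Y-Y$. ∎

### Bounds for all iterates

**Lemma 4.4.** *For all $j$ and $k$,*
$$A^k_j(\phi_j-\mathbf o(1))-\mathbf O(1)\le e^k_j\le A^k_j\,\mathbf O(1).$$

*Proof.* We have $e^0_j\le A^0_j\mathbf O(1)$ and $e^k_J=0$. The upper bound therefore follows from (3.2) and Lemma 3.4.

For the lower bound, let $g=A\phi'-Y^\bullet$. By (3.3), Lemma 4.2 and $\mathcal Lg\le\mathcal Pg$,
$$g^k_j\le(\mathcal Pg)^k_j+A^k_j\,o(h^2)+Kh^2. \tag{4.4}$$
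If $k=0$ or $j=J$, then $g^k_j\le A^k_j(Q+\mathbf o(1))+\mathbf O(1)$. For $k=0$ this is Lemma 4.3, and for $j=J$ it follows from $g^k_J=2^{-k}\Gamma'-\xi$. The last term does not depend on $\Gamma'$. Lemma 3.4, with exponents $1$ and $0$, gives
$$g^k_j\le CA^k_j\big([Q]_j+\mathbf o(1)\big)+\mathbf O(1),$$
and again the last term does not depend on $\Gamma'$. Let $\Gamma'\to\Gamma$, and use (4.2) and $Y=\mathbf O(1)$. ∎

The next lemma is the key to the exact constant. An error that changes by a constant factor every $1/h$ time steps must have large residuals, and these force a large pathwise gap.

**Lemma 4.5.** *Fix $\eta>0$. For $k\ge1$ and all $j$,*
$$P_j\big(D^k_j<h^{1/2}A^{k-1}_j\big)\le\mathbf 1_{\{\phi_j\le3\eta\}}+\mathbf o(1)+h^{-1/4}(A^{k-1}_j)^{-1/2}\,\mathbf O(1).$$

*Proof.* Drop the superscript $k-1$ on $e$, $\rho$ and $A$, and put $f_i=e_i/A_i$. By Lemma 4.4, $0\le f_i\le f^*$ for a single random variable $f^*=\mathbf O(1)$. Let $\ell=\lceil h^{-1}\sqrt{\log(1/h)}\rceil$. For small $h$ we have $e^{\gamma h\ell}\le h^{-1/4}$. If $j+\ell>J$, then $A_j\le h^{-1/4}$ and the claim is trivial. So assume $j+\ell\le J$.

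Let $\tau$ be the first $i\in\{j,\dots,j+\ell-1\}$ with $\sum_{l=j}^i\rho_l/A_l>1$. Set $\tau=j+\ell$ if there is none.

We first show that $\tau=j+\ell$ is unlikely. By (2.2), applied in both directions, and the Cauchy–Schwarz inequality,
$$0\le e_i-\rho_i\le\max_vE_i[w(v)e_{i+1}]\le e^{Ch^2}[e_{i+1}]_i .$$
Divide by $A_i=e^{\gamma h}A_{i+1}$ and square. For small $h$, this gives
$$E_i[f_{i+1}^2]\ge(1+\gamma h)(f_i-\rho_i/A_i)^2\ge(1+\gamma h)f_i^2-4f_i\rho_i/A_i .$$
Sum over $j\le i<\tau$, and use $\sum_{j\le i<\tau}\rho_i/A_i\le1$. We get
$$\gamma h\,E_j\Big[\sum_{j\le i<\tau}f_i^2\Big]\le E_j[(f^*)^2+4f^*]=\mathbf O(1).$$
Write $f_*=\min_{j\le i\le j+\ell}f_i$. Since $h\ell\to\infty$, it follows that
$$P_j(\tau=j+\ell,\ f_*>\eta)=\mathbf o(1).$$

The process $\phi$ is continuous, its supremum has all moments, and $h^2\ell\to0$. Hence Lemma 4.4 gives $f_*\ge\phi_j-\varepsilon-\Xi/A_{j+\ell}$, with nonnegative $\varepsilon=\mathbf o(1)$ and $\Xi=\mathbf O(1)$. On $\{\phi_j>3\eta\}$, Markov's inequality yields
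$$P_j(f_*\le\eta)\le\frac{E_j[\varepsilon]}{\eta}+\frac{E_j[\sqrt\Xi]}{\sqrt{\eta A_{j+\ell}}}\le\mathbf o(1)+h^{-1/4}A_j^{-1/2}\,\mathbf O(1).$$

It remains to consider $\{\tau<j+\ell\}$. On this event, $\sum_{i=j}^{j+\ell-1}\rho_i\ge A_{j+\ell}\ge h^{1/4}A_j$. Iterating (3.1) gives
$$D^k_j\ge h^{1/4}A_j\min_{j\le i<j+\ell}\underline w_{j+1}\cdots\underline w_i ,$$
where the empty product is one. The weights are bounded away from zero, so $E|\log\underline w|\le Ch$. By Markov's inequality, the minimum is below $h^{1/4}$ with conditional probability at most $Ch\ell/\log(1/h)$, which tends to zero. ∎

### Proof of Theorem 4.1

*Upper bound.* Fix a smooth $\Gamma'$ and $\eta>0$, and let $g=e-A\phi'$. For $k\ge1$ and $j<J$, abbreviate
$$\tilde A=A^{k-1}_{j+1}\le2A^k_j,\qquad D=D^k_{j+1},\qquad y_j=E_j[\beta\phi'_{j+1}]=(\phi'_j,\psi'_j)+O(h).$$
The first inequality in (3.2) and subadditivity give
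$$e^k_j\le S(E_j[\beta g^{k-1}_{j+1}])+E_j[S(\tilde Ay_j-\beta D)].$$
Moreover, $S(\tilde Ay_j-\beta D)=\tilde A\,\underline r^\top y_j-\underline wD+h^2\tilde A\,\mathcal E$, where
$$\mathcal E=\max_{v\in\mathcal U}\Big\{(v-\underline v)^\top y_j-\frac{D}{h\tilde A}(v-\underline v)^\top(h,\zeta)\Big\}.$$
Using (3.4) and $E_j[\underline r]^\top y_j=E_j[\hat w\phi'_{j+1}]$, we arrive at
$$e^k_j\le(\mathcal Pg)^k_j+\big(\mathcal L(A\phi')\big)^k_j+h^2\tilde A\,E_j[\mathcal E]. \tag{4.5}$$

By the choice of $\underline v$, we have $(v-\underline v)^\top(h,\zeta)\ge0$. Thus $\mathcal E\le C|y_j|$. Let $C'$ be a uniform bound for $|y_j|$. On $\{D\ge h^{1/2}\tilde A\}$,
$$\mathcal E\le\chi_h(N_{j+1}):=\max_{v\in\mathcal U}\big\{C'|v-\underline v|-h^{-1/2}(v-\underline v)^\top(h,\zeta)\big\}.$$
The functions $\chi_h$ are nonnegative and uniformly bounded. A maximizer in this expression satisfies $(v-\underline v)^\top(h,\zeta)=O(h^{1/2})$. At a fixed value $x$ of $N_{j+1}$, all its limit points therefore minimize $u^\top x$, as do those of $\underline v$. By (A2), $\chi_h\to0$ almost everywhere, and so $E\chi_h(N)\to0$.

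Now apply Lemma 4.5 at time $j+1$, and note that $P_j(\phi_{j+1}\le3\eta)\le\mathbf 1_{\{\phi_j\le4\eta\}}+\mathbf o(1)$. Put
$$\kappa_t=|(\phi'_t,\psi'_t)|\,\mathbf 1_{\{\phi_t\le4\eta\}}.$$
With Lemma 4.2, inequality (4.5) becomes
$$g^k_j\le(\mathcal Pg)^k_j+h^2A^k_j\big(C\kappa_{t_j}+\mathbf o(1)\big)+h^{7/4}\sqrt{A^k_j}\,\mathbf O(1).$$
If $k=0$ or $j=J$, then $g^k_j\le A^k_j(Q+\mathbf o(1))+H^k_j(x_*)\mathbf O(1)$. For $k=0$ this follows from Lemma 4.3 and $H^0_j(x_*)\ge1$. For $j=J$ it follows from $g^k_J=-2^{-k}\Gamma'$ and $\Gamma\ge0$.

Apply Lemma 3.4 with exponents $1$ and $x_*$. Using (4.1) and $\sum_je^{\delta m_j}\le Ch^{-1}e^{\delta m}$, we obtain
$$g^k_0\le CA^k_0\Big(\|Q\|_{L^2}+\sum_{j<J}h^2\|\kappa_{t_j}\|_{L^2}+o(1)\Big)+\sqrt{A^k_0}\;O(e^{-\delta m}+h^{3/4}).$$

The map $t\mapsto\|\kappa_t\|_{L^2}$ is bounded and upper semicontinuous. Hence the upper limit of the Riemann sums is at most its integral. As $\eta\downarrow0$, this integral tends to
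$$\int_0^T\big\|(\phi'_t,\psi'_t)\mathbf 1_{\{\phi_t=0\}}\big\|_{L^2}\,dt\le C\|\Gamma-\Gamma'\|_{L^4}.$$
Here we used (4.2) and the fact that $\psi=0$ almost everywhere on $\{\phi=0\}$, by the occupation times formula. Let first $J\to\infty$, then $\eta\downarrow0$, and then $\Gamma'\to\Gamma$ in $L^4$. Since $\sqrt A\le1+A$, we conclude that
$$e^k_0\le(c_*+o(1))A^k_0+o(1).$$

*Lower bound.* We have to remove the additive term in Lemma 4.4. For $x,\Xi\ge0$ we have $(x-\Xi)^+\ge x-\sqrt{x\Xi}$. Since $e\ge0$, that lemma implies
$$e^k_j\ge A^k_j(\phi_j-\mathbf o(1))-\sqrt{A^k_j}\,\mathbf O(1). \tag{4.6}$$

Let $n=\lceil h^{-3/2}\rceil$, so that $t_n\to0$ and $m-m_n\to\infty$. For $j\le n$, put $V_j=E_j[\hat w_{j+1}\cdots\hat w_nY_n]$. Then $V=\mathbf O(1)$, and $\mathcal LV=V$ when $V$ is regarded as constant in $k$.

Linearizing $S$ in (2.1) along measurable maximizers gives $Y_0\le E[\Pi Y_n]+Ct_n$. Here $\Pi$ is a product of $n$ weights $w_{j+1}(v_j)$ with adapted $v_j$. Every such product, including $\hat w_1\cdots\hat w_n$, satisfies $E(\Pi-1)^2\le Ct_n$. Therefore $V_0\ge Y_0-o(1)$.

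The array $g=A\phi'+V-Y^\bullet$ satisfies (4.4) for $j<n$. If $k=0$ or $j=n$, then
$$g^k_j\le A^k_j(Q+\mathbf o(1))+e^{\delta m_n}H^k_j(x_*)\,\mathbf O(1).$$
For $k=0$ this follows from Lemma 4.3, and for $j=n$ from (4.6) and (4.1). Lemma 3.4, with exponents $1$, $x_*$ and $0$, yields
$$g^k_0\le CA^k_0\big(\|Q\|_{L^2}+o(1)\big)+\sqrt{A^k_0}\;O(e^{-\delta(m-m_n)})+Ct_n .$$
Let $J\to\infty$ and then $\Gamma'\to\Gamma$. This gives $e^k_0\ge(c_*-o(1))A^k_0-o(1)$ and completes the proof. ∎

**Remark 4.6.** If $\tilde\xi\ge\xi$ almost surely, then $c_*=0$. Theorem 4.1 then gives only an upper estimate and does not identify the number of steps. Assumption (A2) excludes, for instance, the driver $|y|+|z|$. The results of the next section need neither (A2) nor (A3).

## 5 Iteration started from a supersolution

One may try to avoid the initial explosion by starting from a supersolution whose error is already bounded. This lowers the worst-case threshold by the factor $\log2$, but the order $\sqrt J$ remains.

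**Theorem 5.1.** *Assume (A1), write $m=\gamma\sqrt{TJ}$, and let $Y^0$ be a supersolution for each large $J$.*

*(i) If $e^0=\mathbf O(1)$, there is a constant $C_1$ such that $e^k_0\le C_1e^{-y/2}$ for all $y\ge0$ and $k\ge m+y\sqrt m$.*

*(ii) There are positive constants $B_0,y_0,c$, depending only on the BSDE, with the following property. If $e^0_j\ge B\ge B_0$ for all $j$, then $e^k_0\ge cB$ for all $k\le m-y_0\sqrt m$. For every constant $B>0$, there are supersolutions with $B\le e^0_j\le CB$.*

*(iii) Let $b\in\mathbb R$, and suppose that $\max_{j\le n}(b-Y^0_j)^+\to0$ in $L^2$ whenever $t_n\to0$. Then $\liminf_JY^k_0\ge b$ along every sequence $k=o(\sqrt J)$.*

Part (iii) says that $o(\sqrt J)$ steps bring no improvement in the limit if the initial supersolution is asymptotically continuous at time zero.

*Proof.* (i) Take $x=m^{-1/2}$. Since $H^0_j(x)\ge1$, inequality (3.2) and Lemma 3.4 give $e^k_0\le O(1)H^k_0(x)$. From $\log(1+x)\ge x-x^2/2$ we get $H^k_0(x)\le e^{(1-y)/2}$.

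(ii) The process $V_j=(E\hat w)^{J-j}$ satisfies $\mathcal LV=V$ and $C_2^{-1}\le V_j\le C_2$ for a constant $C_2\ge1$. Let $g=BV/C_2-Y^\bullet$ and $x=-m^{-1/2}$. By (3.3), $g\le\mathcal Pg+Kh^2$. Moreover, $g^0_j\le|Y_j|$ and $g^k_J\le BH^k_J(x)+|\xi|$. Lemma 3.4 gives
$$Y^k_0\ge B/C_2^2-C-CBH^k_0(x).$$
We have $-\log(1+x)\le|x|+x^2$, so $H^k_0(x)\le e^{1-y}$ for $k\le m-y\sqrt m$. It remains to choose $y_0$ and then $B_0$ large. For the last assertion, (2.2) shows that $Y_j+Be^{C(T-t_j)}$ is a supersolution if $C$ is large.

(iii) Take $n=\lceil(k+1)^{1/2}h^{-3/2}\rceil$. Then $t_n\to0$ and $hn/(k+1)\to\infty$. Let $V_j=(E\hat w)^{n-j}=1+O(t_n)$ and $g=bV-Y^\bullet$. Again $g\le\mathcal Pg+Kh^2$. Also $\max_{j\le n}(g^0_j)^+\to0$ in $L^2$. At time $n$, for every level $l$,
$$g^l_n\le|b|+|Y_n|\le e^{m_n/2}H^l_n(-\tfrac12)\,(|b|+|Y_n|).$$
Lemma 3.4 gives $g^k_0\le o(1)+O(2^ke^{-\gamma hn/2})=o(1)$. ∎

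## 6 Pricing under funding risk

The example of [2, Section 6] has lending rate $R^l$, borrowing rate $R^b$, drift $\mu$ and volatility matrix $\sigma$. Its driver is $G=G^\infty$ with
$$\mathcal U=\big\{\big(-r,\,-(\mu-r)\sigma^{-1}\mathbf 1\big):r\in[R^l,R^b]\big\}.$$
Assumptions (A1) and (A2) hold for the parameters used there. The set $U$ is a segment, so
$$\gamma=\frac{(R^b-R^l)\,|\sigma^{-1}\mathbf 1|}{\sqrt{2\pi}} .$$
The payoff has maximum $20$. Every fixed constant input below $20$ therefore has $c_*>0$.

For the correlation parameter $\varrho$ of [2], we have $|\sigma^{-1}\mathbf 1|=5\sqrt{1+4(1-\varrho)/(1+\varrho)}$. This gives $\gamma\approx0.177$ for $\varrho=0.3$ and $\gamma\approx0.290$ for $\varrho=-0.3$. The larger width offers an explanation for the observation in [2] that negative correlation is harder.

For the zero input and $k=0$, Theorem 4.1 states that $e^{-\gamma\sqrt{TJ}}Y^0_0$ converges. The table compares this with the estimates in the first row of [2, Table 1], where $T=0.25$. No new simulations are involved.

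| $\varrho$ | $J$ | $\gamma\sqrt{TJ}$ | Estimate of $Y^0_0$ in [2] | Estimate times $e^{-\gamma\sqrt{TJ}}$ |
|---|---|---|---|---|
| 0.3 | 20 | 0.396 | 18.96 | 12.76 |
| 0.3 | 30 | 0.485 | 20.57 | 12.66 |
| 0.3 | 40 | 0.560 | 22.19 | 12.68 |
| −0.3 | 20 | 0.647 | 26.18 | 13.70 |
| −0.3 | 30 | 0.793 | 29.58 | 13.39 |
| −0.3 | 40 | 0.916 | 34.25 | 13.71 |

The entries of the last column have standard deviations of about $0.15$. For each correlation, they are consistent with a constant.

All these experiments have $\gamma\sqrt{TJ}<1$, so the success of two steps there does not conflict with our results. For a ten-year contract in the same market, with $J=2500$ and $\varrho=-0.3$, the leading term $\gamma\sqrt{TJ}/\log2$ of the iteration count is about $66$.
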